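# Half-Logarithmic Bounds on the Cost of an Unknown Horizon in Monotone Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods with dimension-free guarantees for monotone generalized variational inequalities whose operator has variation at most $M$. The error is the dual gap truncated at radius $R$, and $M,R$ are known. We ask for which nondecreasing functions $\Lambda\ge1$ one method can guarantee the error $MR/\sqrt{2(N-\Lambda(N))}$ after $N$ evaluations, for all $N>\Lambda(N)$ at once. Up to a factor $O(\ln N)$, the answer is given by the functional square roots of the logarithm. If a nondecreasing function $h\ge1$ satisfies $h(h(t))\ge\ln t$, then a dual method achieves $\Lambda=O(h)$. Conversely, if $\Lambda$ is achievable, then $25\Lambda(t)\ln(100t)$ satisfies this inequality. Thus the optimal leading constant can be kept without knowing $N$, but no power of $\ln N$ bounds the number of evaluations lost. The same holds for Lipschitz convex minimization.

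## 1. Introduction

Consider a closed convex set $C\subseteq\mathbb R^n$, a continuous monotone mapping $F:C\to\mathbb R^n$, and a lower semicontinuous convex function $\varphi:C\to\mathbb R$. The generalized variational inequality asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in C.\tag{GVI}$$

Its dual form asks for $x^*\in C$ with

$$\langle F(y),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in C.\tag{DGVI}$$

The largest violation of (DGVI) in a ball of radius $R$ is the truncated dual gap $g_R$.

Nesterov's dual extrapolation [2] covers operators of bounded variation, that is, $\|F(x)-F(y)\|\le M$. Anh and Kim [1] carried it over to (GVI), using this bound only at pairs of iterates. Their Theorem 3.5 states that $g_R\le MR/\sqrt{k+1}$ after $k+1$ iterations, which is $2M^2R^2/\varepsilon^2$ evaluations of $F$ for accuracy $\varepsilon$. Their regularization parameter grows with $k$, so the algorithm need not know its *horizon*, the number of evaluations after which it will be stopped. We ask how far a guarantee of this kind can be improved.

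The role of the horizon has been studied mainly for $G$-Lipschitz convex minimization. There the minimax error is $GR/\sqrt{N+1}$, attained by methods tuned to $N$ [3, 4]. Dual averaging needs no horizon, but its bound is larger by a factor $\sqrt2$ [5]; see [6] for sharp constants of averaged projected subgradient iterates. Zamani and Glineur [7] showed that no single stepsize sequence makes every subgradient iterate exactly optimal, and Zoll and Grimmer [8] extended this to all fixed-step methods. Exact line searches remove the horizon [9], but their evaluations are not counted. Searching for the stepsize by repeated runs multiplies the cost [10]. In online learning an unknown horizon can change the leading constant [11]. These results leave open what an arbitrary adaptive method must pay.

In this paper we measure the payment by a *lag* $\Lambda$, defined through the guarantee

$$g_R(\hat x^N)\le\frac{MR}{\sqrt{2(N-\Lambda(N))}}.\tag{1.1}$$

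With a known horizon, lag $2\ln(N+1)$ suffices, and for $C=\mathbb R^n$, $\varphi=0$, the exact minimax error is $MR/\sqrt{2(N+1)}$. For deterministic methods that know $M$ and $R$ but not the horizon, and whose guarantee holds in every dimension, we prove the following. Here $h,\Lambda\ge1$ are nondecreasing.

* If $h(h(t))\ge\ln t$, then lag $O(h)$ is achievable (Theorem 3.5).
* If lag $\Lambda$ is achievable, then $h(t)=25\Lambda(t)\ln(100t)$ satisfies $h(h(t))\ge\ln t$ (Theorem 4.4).

Hence, under a global bound on the variation, the evaluation count of [1] can be divided by $4-o(1)$, and asymptotically by no more. The remaining loss has an unusual size. It can be made $O(\exp((\ln N)^a))$ for any $a>0$, but it cannot be made $O(\exp((\ln\ln N)^p))$ for any $p$.

Section 2 contains definitions and two lemmas. Section 3 presents the algorithms. Section 4 constructs the examples that prove the lower bounds.

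## 2. Preliminaries

We fix $\bar x$, $R>0$ and $M>0$, and make the following assumptions:

(A₁) $C$ is closed and convex, and $\bar x\in C$;

(A₂) $\varphi$ is convex and lower semicontinuous on $C$;

(A₃) $F$ is continuous and monotone on $C$;

(A₄) $\|F(x)-F(y)\|\le M$ for all $x,y\in C$.

As in [1], the truncated dual gap function is

$$g_R(x):=\sup\{\langle F(y),x-y\rangle+\varphi(x)-\varphi(y)\mid y\in C,\ \|y-\bar x\|\le R\}.\tag{2.1}$$

**Definition 2.1.** A *method* is a deterministic rule that knows $n,C,\varphi,\bar x,M,R$ and evaluates $F$ at successively chosen points of $C$. After $N$ evaluations it reports a point $\hat x^N\in C$. Only evaluations of $F$ are counted.

Let $\Lambda:[1,\infty)\to[1,\infty)$ be nondecreasing. The method *has lag* $\Lambda$ if (1.1) holds for every problem satisfying (A₁)–(A₄), in every dimension, and for every integer $N>\Lambda(N)$.

**Definition 2.2.** A nondecreasing function $h:[1,\infty)\to[1,\infty)$ is *admissible* if

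$$h(h(t))\ge\ln t,\quad\forall t\ge1.\tag{2.2}$$

It is a *half-logarithm* if, in addition, equality holds for all large $t$.

Half-logarithms exist. One example is the maximum of $1$ and the inverse of Kneser's solution [12] of $\psi(\psi(t))=e^t$. Every admissible $h$ satisfies $h(t)\ge\ln t$: either $h(t)>t$, or $h(t)\ge h(h(t))$.

After translating and rescaling we assume from now on that

$$\bar x=0,\qquad R=1,\qquad M=\sqrt2.$$

The right side of (1.1) is then $(N-\Lambda(N))^{-1/2}$. We write $d_+=\max\{d,0\}$.

Suppose that $x^1,\dots,x^k\in C$ and $w^1,\dots,w^k\in\mathbb R^n$ satisfy

$$\langle F(y),x^i-y\rangle+\varphi(x^i)-\varphi(y)\le\langle w^i,y-x^i\rangle,\quad\forall y\in C.\tag{2.3}$$

For $\lambda$ in the unit simplex and $\beta\ge0$, put

$$r_k(\lambda):=\Big\|\sum_{i=1}^k\lambda_iw^i\Big\|-\sum_{i=1}^k\lambda_i\langle w^i,x^i\rangle,$$

$$\Phi_k(\beta):=\min\{\|v\|^2\mid\langle w^i,v-\beta x^i\rangle\ge1,\ i=1,\dots,k\}.\tag{2.4}$$

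The first quantity is the residual of an accuracy certificate [13]. We set $\Phi_0=0$, and $\Phi_k(\beta)=\infty$ if the constraints are inconsistent. The constraints describe a polyhedron in $(v,\beta)$. Hence $\operatorname{dom}\Phi_k$ is a closed interval, possibly empty, on which the minimizer $v_k(\beta)$ is continuous and piecewise affine.

**Lemma 2.3.** *The following properties hold.*

(i) *$g_1(\sum_i\lambda_ix^i)\le r_k(\lambda)$.*

(ii) *If $\beta>0$ and $\Phi_k(\beta)\ge\beta^2$, then $\min_\lambda r_k(\lambda)\le1/\beta$.*

(iii) *$\Phi_k$ is convex, and $\Phi_k(t\beta)\le t^2\Phi_k(\beta)$ for $t\ge1$.*

(iv) *$\|v_k(\beta)-v_{k-1}(\beta)\|^2\le\Phi_k(\beta)-\Phi_{k-1}(\beta)$ on $\operatorname{dom}\Phi_k$.*

(v) *If $\beta^*$ minimizes $\Phi_k$ on an interval $I\subseteq\operatorname{dom}\Phi_k$, then $\|v_k(\beta)-v_k(\beta^*)\|^2\le\Phi_k(\beta)-\Phi_k(\beta^*)$ on $I$.*

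*Proof.* For (i), average (2.3) and use the convexity of $\varphi$.

By the minimax theorem, $\min_\lambda r_k(\lambda)=\max_{\|y\|\le1}\min_i\langle w^i,y-x^i\rangle$. If this exceeds $1/\beta$, then the inner minimum exceeds $1/\beta$ at some $y$ with $\|y\|<1$. The vector $v=\beta y$ gives $\Phi_k(\beta)<\beta^2$. This proves (ii).

The polyhedron in (2.4) is convex and is mapped into itself by multiplication by $t\ge1$, which gives (iii).

Finally, the least-norm point $v^*$ of a convex set satisfies $\|v-v^*\|^2\le\|v\|^2-\|v^*\|^2$ for every $v$ in the set. Apply this to the feasible set of $\Phi_{k-1}(\beta)$ for (iv), and to the union of the feasible sets of $\Phi_k(\beta)$, $\beta\in I$, for (v). □

The next lemma is in the spirit of Grünbaum's centroid inequality [14]. It says that a cut either removes a fixed fraction of an integral or obeys a first-order estimate with no error term. We use the following constants, which are not optimized:

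$$A:=2^{32},\qquad\gamma:=2^{-10}.$$

**Lemma 2.4.** *Let $I$ be a compact interval of positive length, let $z:I\to[A,\infty)$ be continuous and convex, and put $Z=\int_Iz^{-2}$. Let $d$ be continuous on $I$, with $|d-\ell|\le\sqrt z$ for some affine function $\ell$. Suppose that*

$$\int_I(z+d_+^2+A)^{-2}>(1-\gamma)Z.\tag{2.5}$$

*Then $\min z\ge A+2$, and for every $\delta\in[0,\sqrt2]$,*

$$\int_I(z+d_+^2-\delta^2)^{-2}\le Z-4\delta\int_I(d-\delta)z^{-3}.\tag{2.6}$$

*Proof.* Let $m=z(\beta^*)=\min z$, and let $\sigma>0$ be the length of the interval $I_0=\{z\le2m\}$. For $t>2m$, the homothety with center $\beta^*$ and ratio $m/(t-m)$ maps $\{z\le t\}$ into $I_0$. Hence

$$|\{z\le t\}|\le\frac{\sigma t}m\quad(t\ge m),\qquad Z=\int_m^\infty2t^{-3}|\{z\le t\}|\,dt\le\frac{2\sigma}{m^2}.\tag{2.7}$$

Let $\mathsf P$ be the probability measure with density $z^{-2}/Z$, and let $\mathsf E$ be its expectation. The density is at least $1/(8\sigma)$ on $I_0$.

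If $m<A+2$, then $z+A\ge4z/3$ on $I_0$. The left side of (2.5) is then at most $(1-7/128)Z$, a contradiction. So $m\ge A+2$.

Next we show that real numbers $z\ge A$ and $d\le z/12$ satisfy

$$(z+d_+^2-\delta^2)^{-2}\le z^{-2}-4\delta(d-\delta)z^{-3}.\tag{2.8}$$

The case $d<0$ follows from the case $d=0$. For $d\ge0$, put $r=2\delta(d-\delta)/z$. Then $|r|\le1/4$, and

$$1+\frac{d^2-\delta^2}z=1+r+\frac{(d-\delta)^2}z\ge1+r+\frac{zr^2}8\ge1+r+9r^2\ge(1-2r)^{-1/2},$$

where the last step is Taylor's formula. This is (2.8).

If $d\le z/12$ throughout $I$, then (2.6) follows by integration. If $\int_Idz^{-3}\le0$, then (2.6) follows by dropping $d_+^2$ and using (2.8) with $0$ in place of $d$. We assume that neither holds and contradict (2.5).

Put $Y=\ell/z$, $\kappa=A^{-1/2}$ and $\rho=\max_{I_0}|\ell|/m$. Then $|d/z-Y|\le\kappa$. The slope of $\ell$ is at most $2\rho m/\sigma$ in absolute value, and (2.7) gives $|\beta-\beta^*|\le\sigma z(\beta)/m$. Therefore

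$$|Y|\le3\rho,\qquad\int_{I_0}|\ell|\ge\frac{\rho m\sigma}4,\qquad\mathsf E|Y|\ge\frac\rho{64}.$$

Since $d/z>1/12$ somewhere, $\rho\ge1/72\ge640\kappa$. Since $\int_Idz^{-3}>0$, we have $\mathsf EY\ge-\kappa$. Consequently

$$\frac\rho{128}-\frac\kappa2\le\mathsf EY_+\le2\kappa+3\rho\,\mathsf P(Y\ge2\kappa),$$

so $\mathsf P(Y\ge2\kappa)\ge1/768$. On this event $d\ge\kappa z$, and thus $d_+^2\ge z$. The left side of (2.5) is at most $(1-\frac34\cdot\frac1{768})Z=(1-\gamma)Z$, a contradiction. □

## 3. Dual Algorithms

We first evaluate $F$ at $x^0=0$. At iteration $k\ge1$ we choose a dual vector $s^k$ and a regularization parameter $\beta_k>0$, and compute

$$\begin{aligned}c^k&:=\frac1k\sum_{i=0}^{k-1}F(x^i),\\x^k&:=\arg\min\Big\{\langle c^k-s^k,y\rangle+\varphi(y)+\frac{\beta_k}2\|y\|^2\ \Big|\ y\in C\Big\},\\w^k&:=c^k-F(x^k)-(s^k-\beta_kx^k).\end{aligned}\tag{3.1}$$

This is a variant of the dual step of [1] with one evaluation. The running mean replaces the other evaluation, a device known from online learning [15].

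**Lemma 3.1.** *For any choice of $(s^k,\beta_k)$, scheme (3.1) satisfies (2.3). The numbers $\delta_k:=(2-\|F(x^k)-c^k\|^2)^{1/2}$ lie in $[0,\sqrt2]$, and*

$$\|w^k\|^2+2\langle w^k,s^k-\beta_kx^k\rangle\le2-\delta_k^2,\tag{3.2}$$

$$\sum_{k=1}^K\delta_k^2\ge K-2\ln(K+1).\tag{3.3}$$

*Proof.* By optimality of $x^k$, the vector $\eta^k=s^k-\beta_kx^k-c^k$ satisfies $\varphi(y)\ge\varphi(x^k)+\langle\eta^k,y-x^k\rangle$ on $C$. Since $w^k=-F(x^k)-\eta^k$, monotonicity gives (2.3).

Assumption (A₄) gives $\|F(x^k)-c^k\|^2\le2$. Expanding $\|w^k+s^k-\beta_kx^k\|^2=2-\delta_k^2$ gives (3.2). The updating formula for the sample variance gives

$$\sum_{k=1}^K\frac k{k+1}\|F(x^k)-c^k\|^2=\frac1{K+1}\sum_{0\le i<k\le K}\|F(x^i)-F(x^k)\|^2\le K.$$

Removing the factors $k/(k+1)$ adds at most $\sum_{k=1}^K2/(k+1)\le2\ln(K+1)$, which proves (3.3). □

For comparison, we first treat a known horizon. The arguments are of a standard type; for convex minimization under bounded variation see also [16].

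**Proposition 3.2.** *Assume (A₁)–(A₄), and let the number $N$ of evaluations be given in advance.*

(i) *If $N>2\ln(N+1)$, the error $(N-2\ln(N+1))^{-1/2}$ is attainable.*

(ii) *If $C=\mathbb R^n$ and $\varphi=0$, the error $(N+1)^{-1/2}$ is attainable.*

*Proof.* (i) Take $s^k=\sum_{i=1}^{k-1}w^i$ and $\beta_k=\beta:=\sqrt{N+2\ln(N+1)}$. Report the average of $x^1,\dots,x^N$, which does not require $F(x^N)$. Summing (3.2) gives

$$\|s^{N+1}\|^2-2\beta\sum_{k=1}^N\langle w^k,x^k\rangle\le\beta^2.$$

For uniform $\lambda$ it follows that $Nr_N(\lambda)\le\|s^{N+1}\|-\|s^{N+1}\|^2/(2\beta)+\beta/2\le\beta$. Finally, $\beta/N\le(N-2\ln(N+1))^{-1/2}$.

(ii) Put $\eta=\sqrt{N+1}/N$ and $x^k=-\eta\sum_{i<k}F(x^i)$. Report the average $\hat x$ of $x^0,\dots,x^N$. Let $S=\|\sum_{k=0}^NF(x^k)\|$ and $Q=\sum_{k=0}^N\|F(x^k)\|^2$. Summing the squares of (A₄) over all pairs gives $(N+1)Q-S^2\le N(N+1)$. Thus

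$$(N+1)g_1(\hat x)\le S+\frac\eta2(Q-S^2)\le S+\frac{\eta N}2\Big(1-\frac{S^2}{N+1}\Big)\le\sqrt{N+1}.\qquad\square$$

Without a horizon, Lemma 2.3(ii) suggests raising $\Phi_k(\beta)$ by about one per iteration for many values of $\beta$ at once. We do this on a family of windows $[0,2S_j]$, and window $j$ is opened at time $t_j$. Opening it late costs $O(t_j)$ evaluations at the horizons it serves. Once open, it may cost the other windows $O(\ln S_j)$ evaluations. Condition (2.2) balances these two costs. The windows are combined by potential-based weights, as in prediction with expert advice [17]. Negative powers of $\infty$ are read as $0$.

**Algorithm 3.3.**

*Initialization.* Choose an admissible $h$. Put $S_j:=\exp(2^j)$ and $t_j:=\lfloor h(S_j)\rfloor$ for $j\ge0$. Evaluate $F(0)$ and set $L_0:=0$. For $k\ge t_j$ we write

$$z_{j,k}:=\Phi_k-L_k+L_{t_j}+A,\qquad Z_{j,k}:=\int_0^{2S_j}z_{j,k}(\beta)^{-2}\,d\beta.$$

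*Iterations.* For $k=1,2,\dots$, perform the following steps.

*Step 1.* Call $j$ *active* if $t_j<k\le S_j^2$ and $\Phi_{k-1}(S_j)<S_j^2$. If no index is active, put $(s^k,\beta_k):=(0,1)$. Otherwise put

$$\omega_k:=\sum_{j\text{ active}}\frac{\mathbf 1_{[0,2S_j]}\,z_{j,k-1}^{-3}}{Z_{j,k-1}},\qquad(s^k,\beta_k):=\frac{\int(v_{k-1}(\beta),\beta)\,\omega_k(\beta)\,d\beta}{\int\omega_k(\beta)\,d\beta}.\tag{3.4}$$

*Step 2.* Compute $x^k,w^k$ by (3.1). If $w^k=0$, then $x^k$ solves (DGVI) and is reported from now on.

*Step 3.* Call the iteration a *setback* if some active $j$ satisfies

$$\int_0^{2S_j}(\Phi_k-L_{k-1}+L_{t_j}+2A)^{-2}\le(1-\gamma)Z_{j,k-1}.\tag{3.5}$$

In that case put $L_k:=L_{k-1}-A$. Otherwise put $L_k:=L_{k-1}+\delta_k^2$.

*Output.* After iteration $k$, report $\hat x^{k+1}:=\sum_{i=1}^k\lambda_ix^i$, where $\lambda$ minimizes $r_k$.

**Lemma 3.4.** *Suppose that $w^1,\dots,w^K\ne0$. Then the first $K$ iterations are well defined and have the following properties.*

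(i) *If $j$ is active at iteration $k\le K$, then $z_{j,k}\ge A$ on $[0,2S_j]$.*

(ii) *At most $14h(K)/\gamma$ of these iterations are setbacks.*

*Proof.* If $t_j<K$, then $h(S_j)<K$, so (2.2) gives

$$2^j=\ln S_j\le h(h(S_j))\le h(K).\tag{3.6}$$

Thus only finitely many indices are involved. Since $\Phi_k$ is nondecreasing in $k$, the iterations at which $j$ is active, if any, form a block starting at $t_j+1$. Before this block,

$$z_{j,t_j}\ge A,\qquad Z_{j,t_j}\le2S_j/A^2.\tag{3.7}$$

We prove (i) by induction on $k$. Let $j$ be active at iteration $k$, so that $z_{j,k-1}\ge A$ on $[0,2S_j]$. Lemma 2.3(iii) gives $\Phi_{k-1}\le4S_j^2$ on $[S_j,2S_j]$. Also $L_{t_j}-L_{k-1}+A\le Ak\le AS_j^2$. Hence

$$Z_{j,k-1}\ge S_j/(2AS_j^2)^2>0.\tag{3.8}$$

In particular (3.4) is well defined and $\beta_k>0$.

Put $a=w^k/\|w^k\|$, and define on $\operatorname{dom}\Phi_{k-1}$

$$d(\beta):=\delta_k-\langle a,\ v_{k-1}(\beta)-s^k-(\beta-\beta_k)x^k\rangle.$$

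By (3.4),

$$\int(d-\delta_k)\,\omega_k=0.\tag{3.9}$$

For $\beta\in\operatorname{dom}\Phi_k$, the last constraint in (2.4) and inequality (3.2) give

$$\langle w^k,\ v_k(\beta)-s^k-(\beta-\beta_k)x^k\rangle\ge\tfrac12(\delta_k^2+\|w^k\|^2)\ge\delta_k\|w^k\|.$$

So $\langle a,v_k(\beta)-v_{k-1}(\beta)\rangle\ge d(\beta)$, and Lemma 2.3(iv) yields

$$\Phi_k\ge\Phi_{k-1}+d_+^2.\tag{3.10}$$

For active $j$, write $q_{j,k}:=\max\{Z_{j,k}/Z_{j,k-1},\,1-\gamma\}$.

Suppose that iteration $k$ is a setback. Then $z_{j,k}\ge z_{j,k-1}$, so (i) persists. The left side of (3.5) equals $Z_{j,k}$, and therefore

$$\prod_{j\text{ active}}q_{j,k}\le1-\gamma.\tag{3.11}$$

Suppose that it is not a setback. For each active $j$, apply Lemma 2.4 to $z=z_{j,k-1}$ on $I=[0,2S_j]\cap\operatorname{dom}\Phi_{k-1}$. To obtain $\ell$, replace $v_{k-1}(\beta)$ in the definition of $d$ by its value at a minimizer of $z$. Then $|d-\ell|\le\sqrt z$ by Lemma 2.3(v). Hypothesis (2.5) follows from (3.10) and the failure of (3.5).

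The lemma gives $z_{j,k}\ge z_{j,k-1}-2\ge A$, which completes (i). Together with (3.10), it also gives

$$\frac{Z_{j,k}}{Z_{j,k-1}}\le1-\frac{4\delta_k}{Z_{j,k-1}}\int_I(d-\delta_k)z_{j,k-1}^{-3}.$$

The left side exceeds $1-\gamma$, because (3.5) fails, so it equals $q_{j,k}$. Using $1-u\le e^{-u}$ and (3.9), we get

$$\prod_{j\text{ active}}q_{j,k}\le\exp\Big(-4\delta_k\int(d-\delta_k)\,\omega_k\Big)=1.\tag{3.12}$$

Now fix an index $j$ that is active at some iteration $k\le K$, and let $k^*$ be the last such iteration. By (3.7) and (3.8),

$$\prod_{k=t_j+1}^{k^*}q_{j,k}\ge(1-\gamma)\frac{Z_{j,k^*-1}}{Z_{j,t_j}}\ge\frac1{9S_j^4}\ge\exp(-7\cdot2^j).$$

By (3.6), the numbers $2^j$ for these indices add up to at most $2h(K)$. If there are $\nu$ setbacks, then (3.11) and (3.12) give $(1-\gamma)^\nu\ge\exp(-14h(K))$. This proves (ii). □

**Theorem 3.5.** *Assume (A₁)–(A₄), and let $h$ be admissible. Then Algorithm 3.3 has lag $c_0h$, where $c_0=2^{46}$. In the original units,*

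$$g_R(\hat x^N)\le\frac{MR}{\sqrt{2(N-c_0h(N))}}\qquad\text{whenever }N>c_0h(N).$$

*Proof.* Let $N>c_0h(N)$ and $K=N-1$. We may assume $w^1,\dots,w^K\neq0$. Since $S_{j+1}=S_j^2$, there is $j$ with $S_j<K\le S_j^2$. Then $t_j\le h(N)<K$.

If $\Phi_K(S_j)\ge S_j^2$, Lemma 2.3(i)–(ii) gives $g_1(\hat x^N)\le1/S_j\le K^{-1/2}$, which suffices.

Otherwise $j$ is active at iteration $K$. Let $\nu$ be the number of setbacks so far. By Lemma 3.4, inequality (3.3), and $\ln N\le h(N)$, we have on $[0,2S_j]$

$$\begin{aligned}\Phi_K\ge L_K-L_{t_j}&\ge K-2\ln N-2t_j-(A+2)\nu\\&\ge N-\Big(5+\frac{14(A+2)}\gamma\Big)h(N)\ge N-c_0h(N).\end{aligned}$$

Apply Lemma 2.3(i)–(ii) with $\beta=\sqrt{N-c_0h(N)}\le S_j$. □

Algorithm 3.3 stores all pairs $(x^i,w^i)$ and integrates over a parametric quadratic program. It is meant to settle the number of evaluations, and we make no claim about its practical speed.

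## 4. Worst-Case Examples and Lower Bounds

In this section $\varphi=0$, and $C$ is any closed convex set containing the unit ball. We call the evaluation points *queries*, number them $x^1,\dots,x^N$, and write $x^{N+1}=\hat x^N$. The examples refine the resisting oracle of Nemirovski and Yudin [3].

Given finitely many affine functions $\ell_i$, called *pieces*, and $\mu>0$, we use the smoothing of [18]:

$$f(x):=\max\Big\{\sum_ip_i\ell_i(x)-\frac\mu2\|p\|^2\ \Big|\ p\ge0,\ \sum_ip_i=1\Big\},\qquad F:=\nabla f.\tag{4.1}$$

**Lemma 4.1.** (i) *The function $f$ is convex. The mapping $F$ is continuous and monotone, with values in the convex hull of the slopes $\nabla\ell_i$.*

(ii) *If $\ell_i(x)\le\max_l\ell_l(x)-\mu$, then deleting $\ell_i$ changes neither $f(x)$ nor $F(x)$.*

*Proof.* The unique maximizer $p(x)$ is the projection of $(\ell_i(x)/\mu)_i$ onto the simplex, and $F(x)=\sum_ip_i(x)\nabla\ell_i$. This gives (i). We have $p_i(x)=(\ell_i(x)-\theta)_+/\mu$ for some $\theta$. Since no coordinate exceeds $1$, $\theta\ge\max_l\ell_l(x)-\mu$. So the piece in (ii) has weight zero. □

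We add pieces while the method runs, and answer each query using the pieces present at that time. By Lemma 4.1(ii), all answers agree with the final function under the following condition.

(C) At every earlier query, each new piece is at least $\mu$ below some piece that was present when that query was answered.

The classical construction (compare [4]) already shows that Proposition 3.2(ii) is exact.

**Proposition 4.2.** *If $n\ge2N+3$, no deterministic method using $N$ evaluations guarantees an error smaller than $(N+1)^{-1/2}$, even if it knows $N$.*

*Proof.* At $x^k$, $k\le N+1$, add the piece $\langle e^k,\cdot\rangle-k\mu$. Here $e^k$ is a unit vector orthogonal to $x^1,\dots,x^k$ and to the earlier $e^i$. Both (C) and (A₄) hold.

Put $\varepsilon'=(N+1)^{-1/2}$ and $\varepsilon=\varepsilon'-(N+2)\mu$, with $\mu$ so small that $\varepsilon>0$. The point $y=-\varepsilon'\sum_{k\le N}e^k-\varepsilon e^{N+1}$ lies in the unit ball. At $y$ the last piece exceeds all others by at least $\mu$, so $F(y)=e^{N+1}$ and $g_1(\hat x^N)\ge\varepsilon$. Let $\mu\to0$. □

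The main example forces a choice at each query. A short move is useless for a moderate horizon, while a longer move overshoots and is useless for a very distant one.

**Theorem 4.3.** *Let $T,J$ be positive integers, and suppose that a method has lag $\Lambda$. Then*

$$\Lambda(T)\ge J-3\qquad\text{or}\qquad\Lambda\big((100T)^{5J}\big)\ge\frac TJ-4.\tag{4.2}$$

*It suffices that the guarantee hold for gradient mappings $F$, with $\varphi=0$, on one set $C$ as above, in one dimension $n\ge2(100T)^{5J}+3$.*

*Proof.* For $0\le j\le J+1$, set

$$\tau:=\frac1{36T},\qquad N_j:=T(100T)^{4(J+1-j)},\qquad\sigma_j:=N_j^{-1/2},\qquad\rho_j:=\frac{3\sigma_j}\tau.$$

Put $\mu:=\tau\sigma_1/(2N_1(N_1+2))$. Then $N_{J+1}=T$, $N_1\le(100T)^{5J}$, and

$$\rho_{j-1}\le\tau\sigma_j/2.\tag{4.3}$$

Fix a unit vector $e^0$ and begin with the piece $\ell_0=\langle e^0,\cdot\rangle$. When $x^k$ is presented, choose a unit vector $e^k$ orthogonal to $e^0,\dots,e^{k-1}$ and $x^1,\dots,x^k$. The dimension permits this for $k\le N_1+1$.

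*First stage.* Start in phase $1$. A query $x^k$ made in phase $i$ is treated according to the number $u_k:=-\langle e^0,x^k\rangle$.

* If $u_k<\rho_i$, the query is *near*. Add no piece, and pass to phase $i+1$.
* If $u_k\ge\rho_i$, the query is *far*. Stay in phase $i$, and before answering add

$$\ell_k:=\langle(1-2\tau)e^k-\tau e^0,\cdot\rangle-b_k,\qquad b_k:=2\sigma_i+k\mu\le3\sigma_i.\tag{4.4}$$

Continue until there have been $T$ queries or $J$ near queries, whichever comes first.

We check (C). At an earlier query $x^l$, piece (4.4) has value $\tau u_l-b_k$. If $x^l$ was far, this is at most $\ell_l(x^l)-\mu$, because $b_k\ge b_l+\mu$. If $x^l$ was near, then $u_l<\rho_{i-1}$, and (4.3) gives $\tau u_l-b_k\le-u_l-\mu=\ell_0(x^l)-\mu$.

*Second stage.* Interrupt the first stage after $t\le T$ queries, and let $j$ be the current phase. Let $W$ count those of the $t$ queries that were near or were made in phase $j$. If $j=J+1$, none was made in phase $j$. We claim that

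$$\Lambda(N_j)\ge W-3.\tag{4.5}$$

Put $N=N_j$. For $k=t+1,\dots,N+1$, add at $x^k$ the piece

$$\ell_k:=\langle e^k,\cdot\rangle-\rho_{j-1}-k\mu.\tag{4.6}$$

Its value at every earlier query $x^l$ is $-\rho_{j-1}-k\mu$. Condition (C) holds in each of the three cases:

* at a far query, $\ell_l(x^l)=\tau u_l-b_l\ge0$;
* at a near query, $\ell_0(x^l)>-\rho_{j-1}$;
* at a second-stage query, $\ell_l(x^l)=-\rho_{j-1}-l\mu$.

All slopes have norm at most $1$ and mutual distances at most $\sqrt2$, since

$$(1-2\tau)^2+\tau^2\le1,\qquad(1-2\tau)^2+(1+\tau)^2\le2.$$

The final $F$ therefore satisfies (A₃) and (A₄).

*The test point.* Put

$$\varepsilon:=(N+3-W)^{-1/2},\qquad\varepsilon':=\varepsilon+(N+2)\mu,\qquad D:=\varepsilon'+\rho_{j-1}.$$

We have $\varepsilon\ge\sigma_j/2$. The choice of $\mu$ and (4.3) then give

$$\varepsilon'\le(1+\tau/N)\varepsilon,\qquad D\le(1+2\tau)\varepsilon.$$

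Define

$$y:=-De^0-\sum_{\substack{k\le t\\x^k\text{ far}}}\frac{((1+\tau)D-b_k)_+}{1-2\tau}\,e^k-\varepsilon'\sum_{k=t+1}^Ne^k-\varepsilon e^{N+1}.$$

Substitution shows that $\ell_{N+1}(y)=-D+\mu$, while every other piece is at most $-D$ at $y$. By Lemma 4.1,

$$F(y)=e^{N+1},\qquad\langle F(y),\hat x^N-y\rangle=\varepsilon.\tag{4.7}$$

It remains to bound $\|y\|$. If $j\le J$, then $N\ge2T$, so $\varepsilon\le\sqrt2\,\sigma_j$ and $(1+\tau)D\le2\sigma_j$. Thus queries made in phase $j$ have coefficient zero in $y$. Near queries contribute no term. Hence at most $1+t-W$ of the coefficients of $e^0,\dots,e^t$ are nonzero. Each has square at most

$$\Big(\frac{(1+\tau)(1+2\tau)}{1-2\tau}\Big)^2\varepsilon^2\le(1+6\tau)^2\varepsilon^2\le(1+13\tau)\varepsilon^2.$$

Consequently

$$\frac{\|y\|^2}{\varepsilon^2}\le(1+t-W)(1+13\tau)+(N-t)+3\tau+1\le N+2-W+29\tau T\le N+3-W.$$

So $\|y\|\le1$, and (4.7) gives $g_1(\hat x^N)\ge\varepsilon$. If $N>\Lambda(N)$, comparison with (1.1) proves (4.5). Otherwise (4.5) holds because $W\le N$.

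*Conclusion.* The method is deterministic, so the first stage is a single fixed run, and (4.5) applies to each of its initial segments.

If the run contains $J$ near queries, interrupt it at the last one. Then $j=J+1$ and $W=J$, which is the first alternative of (4.2).

Otherwise at least $T-J+1$ far queries are spread over at most $J$ phases. Some phase $j\le J$ contains at least $T/J-1$ of them. Interrupt the run just after the far queries of that phase. Since $N_j\le(100T)^{5J}$, this gives the second alternative. □

We now turn (4.2) into a converse of Theorem 3.5.

**Theorem 4.4.** *If a method has lag $\Lambda$, then $h(t):=25\Lambda(t)\ln(100t)$ is admissible.*

*Proof.* The function $h$ is nondecreasing and exceeds $1$. Given $t\ge1$, put

$$T=\lfloor h(t)\rfloor,\qquad J=\Big\lfloor\frac{\ln t}{5\ln(100T)}\Big\rfloor.$$

We claim that $\Lambda(T)\ge J-3$. This is clear if $J=0$. If $J\ge1$, then $(100T)^{5J}\le t$, $J\le\ln t$ and $T\ge25\Lambda(t)\ln t$. Hence

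$$T/J-4\ge25\Lambda(t)-4>\Lambda(t)\ge\Lambda\big((100T)^{5J}\big).$$

The second alternative of (4.2) fails, and the claim follows. Therefore

$$\ln t\le5(J+1)\ln(100T)\le5(\Lambda(T)+4)\ln(100T)\le h(T)\le h(h(t)).\qquad\square$$

**Corollary 4.5.** *The following hold for methods in the sense of Definition 2.1.*

(i) *For every half-logarithm $h$, some method has lag $O(h(N))$, and none has lag $o(h(N)/\ln N)$.*

(ii) *For every $a>0$, some method has lag $O(\exp((\ln N)^a))$. In particular, one method reaches accuracy $\varepsilon$ within $(1+o(1))M^2R^2/(2\varepsilon^2)$ evaluations as $\varepsilon\to0$, and this constant is optimal.*

(iii) *No method has lag $O(\exp((\ln\ln N)^p))$ for any $p$. In particular, no method has polylogarithmic lag.*

*Proof.* (i) The first assertion is Theorem 3.5. If $\Lambda=o(h/\ln)$, then $H(t)=25\Lambda(t)\ln(100t)$ tends to infinity and is eventually at most $h(t)/2$. So $H(H(t))\le h(h(t))/2=\frac12\ln t$ for large $t$, contrary to Theorem 4.4.

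(ii) The function $h(t)=b\exp((\ln t)^a)$, with $b\ge1$, satisfies $h(h(t))\ge b\exp((\ln t)^{a^2})$. It is admissible when $b$ is large. For $a<1$ the resulting lag is $o(N)$. Optimality of the constant is Proposition 4.2.

(iii) Otherwise $H(t)\le\exp((\ln\ln t)^q)$ for some $q$ and all large $t$. Then $\ln H(H(t))\le(q\ln\ln\ln t)^q<\ln\ln t$ eventually, again contrary to Theorem 4.4. □

Finally, the same law holds in the setting of [7, 8], and function values do not change it.

**Corollary 4.6.** *Consider $G$-Lipschitz convex functions on $\mathbb R^n$ with a minimizer within distance $R$ of $\bar x$, where $G$ and $R$ are known. Let each evaluation return the function value and a subgradient. Define the lag of a deterministic method by the guarantee*

$$f(\hat x^N)-\min f\le\frac{GR}{\sqrt{N-\Lambda(N)}},$$

*required in every dimension and for every $N>\Lambda(N)$. Then $c_0h$ is achievable for every admissible $h$, and $25\Lambda(t)\ln(100t)$ is admissible for every achievable $\Lambda$.*

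*Proof.* Normalize $\bar x=0$ and $G=R=1$. Run Algorithm 3.3 with $C=\mathbb R^n$, $\varphi=0$, $c^k=0$, and the returned subgradient in place of $F(x^k)$. Then $w^k=-F(x^k)$ and $\delta_k^2\in[1,2]$, so (3.2) and (3.3) remain valid. The subgradient inequality gives $f(\sum_i\lambda_ix^i)-\min f\le r_k(\lambda)$, which replaces Lemma 2.3(i). The rest of the upper bound is unchanged.

The functions in Theorem 4.3 are $1$-Lipschitz, and (C) preserves their values as well as their gradients. By convexity and the choice of $e^{N+1}$,

$$f(x^k)\ge f(y)+\langle e^{N+1},x^k-y\rangle=f(y)+\varepsilon,\qquad k\le N+1.$$

So $\max\{f,f(y)\}$ gives the same answers, has the minimizer $y$ in the unit ball, and has error at least $\varepsilon$ at $\hat x^N$. Hence (4.2) holds for this class, and Theorem 4.4 follows as before. □

The factor $\ln N$ between Theorems 3.5 and 4.4 remains open, as does the case of randomized methods.
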